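# On the Consistency of Importance Weighted Variational Inference with a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance Weighted Variational Inference fits a latent variable model by maximizing the expected logarithm of a likelihood estimate built from $k$ importance samples. Its asymptotic theory lets $k$ grow with the number $n$ of observations. Yet the estimator is sometimes consistent for a fixed $k$, and it can lose this property when $k$ is increased. We ask which sets of integers can be the set of values of $k$ giving consistency. When the importance distribution is prescribed, a set occurs for some regular model if and only if it is cofinite or its reciprocals have a finite sum. Thus the powers of two occur, while the even numbers and the primes do not. When the importance distribution is learned, every set occurs. For prescribed importance distributions we also obtain a dichotomy for efficiency: either every sequence $k_n\to\infty$ is efficient, or there is a barrier of order $\log n$, and this order is attained. If the importance ratios have uniformly light tails, the threshold in the second case is exactly $n^{1/(2j)}$ for an integer $j\ge1$, and every $j$ occurs.

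## 1. Introduction

Let $p_\theta(x,z)$ be the joint density of an observation $x$ and a latent variable $z$, and suppose that the likelihood $p_\theta(x)=\int p_\theta(x,z)\,dz$ cannot be evaluated. Importance Weighted Variational Inference (IWVI), due to Burda et al. (2016), replaces the log-likelihood by a lower bound that tightens as the number $k$ of importance samples increases. This paper studies how the consistency of the resulting estimator depends on $k$.

### 1.1. Importance Weighted Variational Inference

Given observations $x_1,\dots,x_n$ and an importance distribution $q$, the IWVI estimator $\tilde\theta_n^k$ maximizes

$$
\tilde{\mathcal L}_n^k(\theta)=\sum_{i=1}^n \mathbb E\Big[\log\Big(\frac1k\sum_{\ell=1}^k\frac{p_\theta(x_i,z_i^\ell)}{q(z_i^\ell\mid x_i)}\Big)\,\Big|\,x_i\Big],\qquad z_i^\ell\overset{\text{i.i.d.}}{\sim}q(\cdot\mid x_i). \tag{1}
$$

The importance distribution is either *prescribed* in advance, or *learned* by maximizing (1) jointly over $\theta$ and a family $(q_\phi)$.

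Chérief-Abdellatif, Douc, Doucet and Marival (2025) proved that $\tilde\theta_n^k$ is consistent when both $n$ and $k$ diverge. They also proved efficiency when $k_n/n^{\delta/2}\to\infty$, where $\delta\in(1,2)$ depends on moment conditions. Their Section 4.3 records an anomaly. In a Gaussian location model with Gumbel heterogeneity, the loosest bound, $k=1$, gives a consistent estimator, whereas their simulations show a bias for larger $k$.

This suggests studying the *consistency set*

$$
\mathcal K=\{k\ge1:\ \tilde\theta_n^k\to\theta^\star\text{ in probability as }n\to\infty\},
$$

where $\theta^\star$ is the target parameter. Which sets can $\mathcal K$ be? Can consistency be lost and regained infinitely often as the bound tightens? Does consistency at some values of $k$ force it at others?

### 1.2. Earlier work on a fixed number of samples

The maximum simulated likelihood estimator (MSLE) with independent draws has the same population objective as IWVI. In econometrics it is regarded as inconsistent for fixed $k$, with a bias of order $1/k$ that leads to the requirement $k_n/\sqrt n\to\infty$ (Lee, 1995; Gouriéroux and Monfort, 1996; Kristensen and Salanié, 2017). Large-$k$ expansions are available for the IWVI bound (Nowozin, 2018), for its gradient (Daudel and Roueff, 2024) and for the bias of self-normalized importance sampling (Deligiannidis et al., 2024). An expansion with a nonzero coefficient rules out consistency for large $k$. It says nothing about small $k$, or about models in which all coefficients vanish.

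For $k=1$, Westling and McCormick (2019) treat variational estimators as M-estimators and relate consistency to the population objective. Balke et al. (2026) remove the resulting bias by indirect inference. We know of no result on the structure of $\mathcal K$.

The closest mathematical precedent comes from order statistics. Hill and Spruill (1994) used Müntz's theorem to show that the expected maxima of samples of sizes $k_1<k_2<\cdots$ determine a distribution when $\sum 1/k_i=\infty$; see also Papadatos (2017). Up to a constant, $\log\sum_\ell w_\ell$ is the expected maximum of the $\log w_\ell$ perturbed by independent Gumbel variables, and our Theorem 1(i) is an analogue of their result. Most of our work goes into the converse, which requires a statistical model whose bias vanishes exactly on a given set, at every true parameter value.

### 1.3. Outline and contributions

Write $\mathbb N=\{1,2,\dots\}$, and call $K\subset\mathbb N$ *thin* if $\sum_{k\in K}1/k<\infty$. Finite sets are thin.

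- Section 2 shows that the consistency sets of regular models with a prescribed importance distribution are exactly the thin sets and the cofinite sets. With a learned importance distribution, every subset of $\mathbb N$ occurs.
- Section 3 treats efficiency for prescribed importance distributions. Either no growth rate is needed at all, or there is a barrier of order $\log n$. For uniformly light-tailed ratios, the possible thresholds are exactly $n^{1/2},n^{1/4},n^{1/6},\dots$
- Section 4 returns to the heterogeneity model. For a class of skewed latent laws that includes the Gumbel law, IWVI is consistent at $k=1$ and inconsistent at $k=2$. It is therefore inconsistent outside a thin set.

The proofs are in the appendices.

### 1.4. Notations and background

The observations are i.i.d. with law $\mathbb P_\star$, which need not belong to the model. The parameter set $\Theta\subset\mathbb R^{d}$ is compact and convex, $\theta^\star$ is an interior point, and $\tilde\theta_n^k$ is any measurable maximizer of (1).

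A prescribed importance distribution may depend on $x$ and $\theta$, but not on $k$. We take its draws to be functions of $(\theta,x,\epsilon)$, where $\epsilon$ has a fixed law $\nu$. The importance weight is then a function $w_\theta(x,\epsilon)>0$ with $\mathbb E_\nu[w_\theta]=p_\theta(x)$. Here $\mathbb E_\nu$ integrates over the draws only, and $\mathbb E=\mathbb E_\star\mathbb E_\nu$. Except in Theorem 3, the word "model" includes the choice of a prescribed importance distribution.

Let $r_\theta=w_\theta/p_\theta(x)$ be the importance ratio, and let a bar denote an average over $k$ independent draws. Define

$$
D_k(\theta,x)=-\mathbb E_\nu[\log\bar r_\theta],\qquad L_k(\theta)=\mathbb E[\log\bar w_\theta],\qquad L(\theta)=\mathbb E_\star[\log p_\theta(x)].
$$

Thus $D_k$ is the variational gap and $L_k=L-\mathbb E_\star D_k$. Gradients are taken in $\theta$. In the proofs, $C$ denotes a finite constant whose value may change.

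## 2. Consistency

### 2.1. Prescribed importance distributions

We use two assumptions.

**(H1)** The map $\theta\mapsto\log w_\theta$ is continuously differentiable, and $\mathbb E[\sup_\theta(|\log w_\theta|+|\nabla\log w_\theta|)]<\infty$.

**(H2)** The maps $\theta\mapsto\log p_\theta(x)$ and $\theta\mapsto\log r_\theta$ are twice continuously differentiable, and:

1. $\mathbb E_\star[\sup_\theta(|\log p_\theta|+|\nabla\log p_\theta|^2+\|\nabla^2\log p_\theta\|)]<\infty$;
2. $\theta^\star$ is the unique maximizer of $L$, and $H=\nabla^2L(\theta^\star)$ is nonsingular;
3. $\mathbb E[\Lambda^4]<\infty$, where $\Lambda=1+\sup_\theta\big(r_\theta+|\nabla\log r_\theta|+\|\nabla^2\log r_\theta\|^{1/2}\big)$.

A model satisfying both is called *regular*. Assumption (H1) allows ratios of infinite variance. The first two parts of (H2) are classical conditions for maximum likelihood, and the third is a moment condition on the ratio.

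Under (H1), the uniform law of large numbers gives $n^{-1}\tilde{\mathcal L}_n^k\to L_k$ uniformly on $\Theta$, almost surely. Setting $b_k=\nabla L_k(\theta^\star)$, we obtain

$$
\theta^\star\text{ is the unique maximizer of }L_k\ \Rightarrow\ k\in\mathcal K\ \Rightarrow\ \theta^\star\text{ maximizes }L_k\ \Rightarrow\ b_k=0. \tag{2}
$$

The whole sequence $(b_k)$ is generated by one function. Write $r=r_{\theta^\star}$ and $s=\nabla\log w_{\theta^\star}$. The Laplace transform $\psi_x(t)=\mathbb E_\nu[e^{-tr}]$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Define

$$
m(u)=\mathbb E_\star\left[\frac{\mathbb E_\nu[rs\,e^{-tr}]}{\mathbb E_\nu[r\,e^{-tr}]}\bigg|_{t=\psi_x^{-1}(u)}\right]. \tag{3}
$$

**Proposition 1.** *Assume (H1). Then $m\in L^1(0,1)$ and, for every $k\in\mathbb N$,*

$$
b_k=k\int_0^1u^{k-1}m(u)\,du. \tag{4}
$$

We call the model *balanced* if $m=0$ almost everywhere, or equivalently if $b_k=0$ for all $k$. This happens, for instance, when a reflection symmetry makes every $L_k$ even about $\theta^\star$.

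**Theorem 1.** *Assume (H1).*

*(i) If the model is not balanced, then $\{k:b_k=0\}$ is thin, and so is $\mathcal K$.*

*(ii) If the model is balanced and (H2) holds, then $\mathcal K$ is cofinite.*

One nonzero $b_k$ therefore implies inconsistency outside a thin set. In the other direction, a regular model that is consistent at every prime is consistent at every large $k$. The next theorem shows that there is no other constraint.

**Theorem 2.** *Let $K\subset\mathbb N$ be thin or cofinite. There is a well-specified model with $\Theta=[-1,1]$ that is regular and satisfies $\mathcal K=K$ for every true value $\theta^\star\in(-1,1)$. In this model, $\sup_\theta r_\theta$ and $\sup_\theta|\log r_\theta|$ have moments of all orders, and each $\theta$-derivative of $\log r_\theta$ is bounded.*

Taking $K=\{1,\dots,N\}$ gives a model in which the first $N$ bounds are consistent and every tighter bound is inconsistent. Taking the powers of two gives a model in which consistency is lost and regained infinitely often. The models are built for this purpose, but the effect depends neither on a lack of moments nor on a special value of $\theta^\star$.

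The implications (2) also hold for the MSLE with independent draws. Theorems 1 and 2 apply to it without change.

### 2.2. Learned importance distributions

When $\phi$ is optimized with $\theta$, its limit depends on $k$. Different values of $k$ then use different functions $m$, and the constraint of Theorem 1 disappears.

**Theorem 3.** *Let $K$ be any subset of $\mathbb N$. There is a well-specified model with $\Theta=[-1,1]$ and Gaussian posteriors, and a family of Gaussian importance distributions depending in a $C^\infty$ way on a parameter $\phi$ in a compact interval, with the following property. For every $\theta^\star\in(-1,1)$, joint maximization over $(\theta,\phi)$ gives $\mathcal K=K$.*

## 3. Asymptotic efficiency

We return to prescribed importance distributions and let $k=k_n\to\infty$. The sequence $(k_n)$ is called *efficient* if $\sqrt n(\tilde\theta_n^{k_n}-\hat\theta_n)\to0$ in probability, where $\hat\theta_n$ is the maximum likelihood estimator. Both estimators then have asymptotic covariance

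$$
\Sigma=H^{-1}\,\mathbb E_\star[\nabla\log p_{\theta^\star}\nabla\log p_{\theta^\star}^{\top}]\,H^{-1}.
$$

### 3.1. A logarithmic barrier

The rates recalled in Section 1 are sufficient conditions. The next result shows how small the requirement of an individual model can be.

**Theorem 4.**

*(i) In a regular balanced model, every sequence $k_n\to\infty$ is efficient.*

*(ii) For a regular model that is not balanced, there is $c>0$ with the following property. If $k_n\to\infty$, and $k_{n+1}\le k_n+1$ and $k_n\le c\log n$ for large $n$, then $\sqrt n(\tilde\theta_n^{k_n}-\theta^\star)$ is not bounded in probability.*

*(iii) For every $c>0$, there is a regular well-specified model with $\mathcal K=\emptyset$ in which every sequence $k_n\ge c\log n$ is efficient.*

So no regular model has a threshold such as $\sqrt{\log n}$. The condition $k_{n+1}\le k_n+1$ cannot be dropped. In a model whose consistency set is infinite and thin, any diverging sequence with values in $\mathcal K$ is efficient, however slowly it grows (Lemma 5).

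### 3.2. Light-tailed importance ratios

The possible behaviors can be listed completely under a tail condition that is uniform in the observation.

**(H3)** There is $B<\infty$ such that $\mathbb E_\nu[e^{r/B}+|\log r|]\le B$ for $\mathbb P_\star$-almost every $x$.

This holds in particular when the ratio is bounded away from zero and infinity.

**Theorem 5.** *Assume (H1)–(H3), and suppose the model is not balanced. Then there are an integer $j\ge1$ and a vector $v\ne0$ such that $k^jb_k\to v$. Consequently:*

*(i) $\mathcal K$ is finite;*

*(ii) a sequence $k_n\to\infty$ is efficient if and only if $k_n/n^{1/(2j)}\to\infty$;*

*(iii) if $k_n/n^{1/(2j)}\to\lambda\in(0,\infty)$, then $\sqrt n(\tilde\theta_n^{k_n}-\theta^\star)$ converges in law to $\mathcal N(-\lambda^{-j}H^{-1}v,\Sigma)$.*

*Every $j\ge1$ occurs in a well-specified model satisfying these assumptions.*

The case $j=1$ is the classical $\sqrt n$ threshold. Beyond the existence of an expansion in $1/k$, the theorem says that this expansion cannot vanish to all orders unless $b_k=0$ for every $k$, including $k=1$. By Theorem 2, (H3) cannot be replaced by finiteness of all moments under $\mathbb E$.

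## 4. The unobserved heterogeneity model

Let $x=\theta+z+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $z$ and $z$ has a known density $q$. The model is well specified, and the importance distribution is $q$ itself. The Gumbel case $q(z)=\exp(-z-e^{-z})$ is the example of Cameron and Trivedi (2005) used by Chérief-Abdellatif et al. (2025).

If $q$ is symmetric with finite variance, the model is balanced. We consider instead densities that are skewed in the sense that $(\log q)'''>0$. For the Gumbel law, $(\log q)'''(z)=e^{-z}$.

**Theorem 6.** *Let $q$ be a positive $C^3$ density with finite variance and $(\log q)'''>0$. Then (H1) holds, $1\in\mathcal K$ and $b_2>0$. In particular, $2\notin\mathcal K$ and $\mathcal K$ is thin. For the Gumbel density, $kb_k\to\infty$, so $\mathcal K$ is finite.*

Consistency at $k=1$ is the computation of Chérief-Abdellatif et al. (2025). The other statements confirm the bias seen in their simulations for $k=2$ and for all large $k$. We expect that $\mathcal K=\{1\}$ in the Gumbel case, but we have not excluded a finite number of further values.

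## Appendix A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* By (H1) we may differentiate under the expectation. Exchangeability of the draws and the identity $1/y=\int_0^\infty e^{-ty}dt$ give

$$
b_k=k\,\mathbb E\Big[\frac{r_1s_1}{r_1+\dots+r_k}\Big]=k\,\mathbb E_\star\int_0^\infty\mathbb E_\nu[rs\,e^{-tr}]\,\psi_x(t)^{k-1}\,dt.
$$

Fubini's theorem applies because $\mathbb E\int_0^\infty r|s|e^{-tr}dt=\mathbb E|s|<\infty$. For each $x$, substitute $u=\psi_x(t)$, so that $du=-\mathbb E_\nu[re^{-tr}]\,dt$. This gives (4), and also $\int_0^1|m|\le\mathbb E|s|$. ∎

*Proof of Theorem 1.* (i) The Müntz–Szász theorem states that if $0<\lambda_1<\lambda_2<\cdots$ and $\sum1/\lambda_i=\infty$, then $1,u^{\lambda_1},u^{\lambda_2},\dots$ span a dense subspace of $C[0,1]$ (Rudin, 1987, Theorem 15.26).

Suppose that $Z=\{k:b_k=0\}$ is not thin, and let $k_0=\min Z$. By (4), each coordinate of the finite measure $u^{k_0-1}m(u)\,du$ annihilates the functions $u^{k-k_0}$, $k\in Z$. These span a dense subspace, so $m=0$ almost everywhere. Finally, $\mathcal K\subset Z$ by (2).

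(ii) By (H2), there are a ball $U$ centered at $\theta^\star$ and $c>0$ such that $\nabla^2L\preceq-cI$ on $U$ and $L\le L(\theta^\star)-c$ outside $U$. By Lemma 4, the gradient and Hessian of $L_k-L$ tend to zero uniformly on the convex set $\Theta$. For large $k$, the function $L_k$ is therefore strictly concave on $U$ and smaller than $L_k(\theta^\star)$ outside $U$. Since $b_k=0$, its unique maximizer is $\theta^\star$, and (2) applies. ∎

## Appendix B. Proof of Theorem 2

We first find a family of ratios whose gap has an explicit derivative. We then mix these ratios so that $b_k$ is proportional to a given holomorphic function of $k$.

### B.1. An explicit family of ratios

For $a>0$, let $z=(z_1,z_2)$ have independent $\mathrm{Gamma}(a,1)$ coordinates. For $\tau\in\mathbb R$, set

$$
\rho^a_\tau(z)=\frac{e^\tau z_1+e^{-\tau}z_2}{2a\cosh\tau},\qquad \Delta_a(\tau)=-\mathbb E[\log\rho_\tau^a(z)].
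$$

The variable $\rho_\tau^a$ is a convex combination of $z_1/a$ and $z_2/a$, so it has mean one. For $a\le1$ and $p\geq 1$, the $p$-th moments of $\sup_\tau\rho_\tau^a$ and $\sup_\tau|\log\rho_\tau^a|$ are at most $C_pa^{-p}$. Moreover,

$$
\partial_\tau\log\rho_\tau^a=\tanh\big(\tau+\tfrac12\log(z_1/z_2)\big)-\tanh\tau .
$$

Hence each $\tau$-derivative of $\log\rho_\tau^a$ is bounded uniformly in $(a,\tau,z)$, and $|\Delta_a''|\le1$. The function $\Delta_a$ is even. An average of $k$ independent copies of $\rho_\tau^a$ has the law of $\rho_\tau^{ka}$, so the gap with $k$ draws is $\Delta_{ka}(\tau)$.

**Lemma 1.** *For $a>0$ and $\tau\in\mathbb R$,*

$$
\Delta_a'(\tau)=\int_0^\infty ae^{-ay}\Big(\tanh\tau-\frac{\sinh\tau}{\sqrt{e^y+\sinh^2\tau}}\Big)dy. \tag{5}
$$

*For $\tau>0$ we have $\Delta_a'(\tau)=g_a(\log\sinh^2\tau)$, where $g_a\in L^1(\mathbb R)$ satisfies, for purely imaginary $\omega$,*

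$$
\int_{\mathbb R} e^{\omega\eta}g_a(\eta)\,d\eta=\frac{\beta(\omega)}{a-\omega},\qquad \beta(\omega)=\frac{\Gamma(\frac12+\omega)\Gamma(1-\omega)}{\sqrt\pi}. \tag{6}
$$

*Proof.* The variable $W=e^\tau z_1+e^{-\tau}z_2$ has Laplace transform $(1+2t\cosh\tau+t^2)^{-a}$. Since $|\partial_\tau W|\le W$,

$$
\partial_\tau\mathbb E[\log W]=\int_0^\infty\mathbb E[\partial_\tau W\,e^{-tW}]\,dt=\int_0^\infty\frac{2a\sinh\tau}{(1+2t\cosh\tau+t^2)^{a+1}}\,dt.
$$

Substitute $e^y=1+2t\cosh\tau+t^2$. Then $e^ydy=2(t+\cosh\tau)dt$ and $(t+\cosh\tau)^2=e^y+\sinh^2\tau$, which gives (5).

Let $S(\eta)=(1+e^{-\eta})^{-1/2}$. For $\tau>0$ and $\eta=\log\sinh^2\tau$, the bracket in (5) equals $S(\eta)-S(\eta-y)$. Integration by parts gives

$$
g_a(\eta)=\int_0^\infty e^{-ay}S'(\eta-y)\,dy .
$$

This is a convolution of two integrable functions. The transform of the first is $1/(a-\omega)$. With $\xi=e^\eta$, that of the second is $\frac12\int_0^\infty\xi^{\omega-1/2}(1+\xi)^{-3/2}d\xi=\beta(\omega)$. ∎

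### B.2. Mixing the ratios

Call $F$ *admissible* if it is holomorphic on $\{\Re\zeta>-2\}$, real on $(-2,\infty)$, and satisfies $|F(\zeta)|\le Ce^{-c|\zeta|^{1/2}}$ on $\{\Re\zeta\ge-1\}$ for some $c>0$. The function $F_0(\zeta)=e^{-\sqrt{\zeta+2}}$ is admissible, as is its product with any real polynomial.

For $j\ge1$, put $a_j=2^{-j}$, and let $(\varpi_j)$ be the probability distribution proportional to $2^{-j^2/2}$.

**Lemma 2.** *Let $F$ be admissible. There are $\kappa>0$ and smooth odd functions $\chi_j$, with $|\chi_j|\le\frac12$ and $\sup_j\|\chi_j^{(l)}\|_\infty<\infty$ for every $l$, such that the following holds. If $J$ has law $(\varpi_j)$ and, given $J=j$, the variable $T$ has density*

$$
\gamma_j(\tau)=\frac{a_j\,(1+\chi_j(\tau))}{\pi\cosh(a_j\tau)},
$$

*then $\mathbb E[\Delta_{ka_J}'(T)]=\kappa F(k)$ for every $k\in\mathbb N$.*

*Proof.* **Step 1: decomposition over scales.** Let $P_0=0$ and $P_j(\zeta)=1-(1-e^{(a_j\zeta)^2})^j$. On the imaginary axis, $0\le P_j\le1$ and $P_j\to1$ pointwise. Put $F_j=(P_j-P_{j-1})F$. Dominated convergence and Cauchy's formula in the right half-plane give

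$$
\sum_{j\ge1}\frac1{2\pi \mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\frac{F_j(\zeta)}{k-\zeta}\,d\zeta=\frac1{2\pi \mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\frac{F(\zeta)}{k-\zeta}\,d\zeta=F(k). \tag{7}
$$

Fix $A\ge1$. We claim that, with $C$ independent of $j$,

$$
|F_j(\omega/a_j)|\le C^j2^{-j^2}e^{-(\Im\omega)^2}\qquad\text{for }-a_j\le\Re\omega\le A. \tag{8}
$$

Indeed,

$$
(P_j-P_{j-1})(\omega/a_j)=(1-e^{4\omega^2})^{j-1}-(1-e^{\omega^2})^j .
$$

The inequality $|1-(1-w)^j|\le j|w|(1+|w|)^{j-1}$ bounds this by $C^je^{-(\Im\omega)^2}$ on the strip. If $|\omega|\ge2^{-j/2}$, then $|F(\omega/a_j)|\le C\exp(-c2^{j/4})\le C2^{-j^2}$, and (8) follows. If $|\omega|<2^{-j/2}$, then $|1-e^{4\omega^2}|$ and $|1-e^{\omega^2}|$ are at most $C2^{-j}$, and (8) follows because $F$ is bounded.

**Step 2: inversion at each scale.** Define the real function

$$
f_j(\eta)=\frac1{2\pi \mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}e^{\omega\eta}\,\frac{F_j(\omega/a_j)}{\beta(\omega)}\,d\omega .
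$$

The function $1/\beta$ is entire. By Stirling's formula, it is $O(e^{4|\Im\omega|})$ on each vertical strip. By (8), we may differentiate in $\eta$ and move the contour to $\Re\omega=A$ or to $\Re\omega=-a_j$. Hence, with $C$ depending on $A$ and $l$ but not on $j$,

$$
|f_j^{(l)}(\eta)|\le C^j2^{-j^2}\min(e^{A\eta},e^{-a_j\eta}). \tag{9}
$$

Fubini's theorem, (6) and the substitution $\omega=a_j\zeta$ give

$$
\int_{\mathbb R} f_j(\eta)\,g_{ka_j}(\eta)\,d\eta=\frac1{2\pi \mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\frac{F_j(\zeta)}{k-\zeta}\,d\zeta. \tag{10}
$$

**Step 3: the densities.** Define the odd function $\lambda_j(\tau)=\coth(\tau)f_j(\log\sinh^2\tau)$, with $\lambda_j(0)=0$. For $0<|\tau|\le1$, (9) gives $|\lambda_j^{(l)}(\tau)|\le C^j2^{-j^2}|\tau|^{2A-l-1}$. As $A$ is arbitrary, $\lambda_j$ is smooth at zero. Using the other bound in (9) for $|\tau|\ge1$, we get

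$$
|\lambda_j^{(l)}(\tau)|\le C^j2^{-j^2}e^{-2a_j|\tau|}\qquad(\tau\in\mathbb R).
$$

Therefore $\chi_j(\tau)=\kappa\pi\cosh(a_j\tau)\lambda_j(\tau)/(a_j\varpi_j)$ has the required bounds when $\kappa$ is small. Each $\gamma_j$ is a probability density because $\chi_j$ is odd.

Finally, $\Delta_{ka_j}'$ is odd and bounded, and $\eta=\log\sinh^2\tau$ satisfies $d\eta=2\coth\tau\,d\tau$. Thus

$$
\mathbb E[\Delta_{ka_J}'(T)]=\kappa\sum_j\int_{\mathbb R}\lambda_j\Delta_{ka_j}'\,d\tau=\kappa\sum_j\int_{\mathbb R} f_j\,g_{ka_j}\,d\eta=\kappa F(k),
$$

by (10) and (7). ∎

### B.3. Thin sets

**Lemma 3.** *For every admissible $F$, there is a well-specified model with the regularity stated in Theorem 2 such that, for every $\theta^\star\in(-1,1)$,*

$$
b_k=\kappa F(k)\quad\text{for all }k,\qquad \mathcal K=\{k:F(k)=0\}.
$$

*Proof.* Take $(J,T)$ from Lemma 2 and an independent $N\sim\mathcal N(0,1)$. Let $p_\theta$ be the density of the observation $(J,\theta+T,\theta+\sigma N)$, whose values we write as $x=(j,y,y')$. Let $q(\cdot\mid x)$ be the density of two independent $\mathrm{Gamma}(a_j,1)$ variables, and define

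$$
p_\theta(x,z)=p_\theta(x)\,q(z\mid x)\,\rho^{a_j}_{y-\theta}(z).
$$

This is a joint density with marginal $p_\theta(x)$ and importance ratio $\rho^{a_j}_{y-\theta}$.

The claims on the ratio follow from Section B.1, since $\sum_j\varpi_ja_j^{-p}<\infty$ for every $p$. We also have $|\log\gamma_j(\tau)|\le Cj+a_j|\tau|$, and the first two derivatives of $\log\gamma_j$ are bounded uniformly in $j$. Choose $\sigma$ so small that $\partial_\theta^2\log p_\theta\le-2$ everywhere. Then (H1) and (H2) hold, and

$$
L_k(\theta)=L(\theta)-\mathbb E[\Delta_{ka_J}(T+\theta^\star-\theta)].
$$

It follows that $L_k''\le-1$ and $b_k=\kappa F(k)$. So $\theta^\star$ is the unique maximizer of $L_k$ when $F(k)=0$, and (2) concludes the proof. ∎

Now let $K$ be thin, and set

$$
F(\zeta)=F_0(\zeta)\prod_{k\in K}\frac{k-\zeta}{k+\zeta+4}.
$$

On $\{\Re\zeta>-2\}$, each factor of this Blaschke product has modulus at most one and differs from one by $(2\zeta+4)/(k+\zeta+4)$. Since $K$ is thin, the product converges locally uniformly and vanishes exactly on $K$. Thus $F$ is admissible, and Lemma 3 gives $\mathcal K=K$.

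### B.4. Cofinite sets

Here Theorem 1 forces $b_k=0$ for all $k$, so we control the curvature of $L_k$ instead. The admissible function

$$
F(\zeta)=F_0(\zeta)\prod_{k\in\mathbb N\setminus K}\big((\zeta-k)^2-\tfrac14\big)
$$

is positive on $K$ and negative on $\mathbb N\setminus K$. Take $(J,T)$ from Lemma 2 and a small $\delta>0$.

The observation is $(J,T,Y)$, with values $x=(j,t,y)$. The variable $Y$ is independent of $(J,T)$ and has density $(1+\delta^3\cos(y-\theta))/(2\pi)$ on $[0,2\pi)$. With $q$ as before, define

$$
p_\theta(x,z)=p_\theta(x)\,q(z\mid x)\,\rho^{a_j}_{t-\delta^2\cos(y-\theta)}(z).
$$

Let $h=\theta-\theta^\star$. Between densities bounded above and below, the Kullback–Leibler divergence is comparable to the squared $L^2$ distance. Hence, for absolute constants $c_1,c_2>0$,

$$
c_1\delta^6(1-\cos h)\le L(\theta^\star)-L(\theta)\le c_2\delta^6(1-\cos h). \tag{11}
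$$

This gives part 2 of (H2). The other regularity claims follow as in Lemma 3.

Put $Q_k(v)=\mathbb E[\Delta_{ka_J}(T-\delta^2v)]$. By Lemma 2 and $|\Delta_a''|\le1$,

$$
Q_k(v)=Q_k(0)-\kappa\delta^2F(k)\,v+O(\delta^4),
$$

uniformly in $k$ and $|v|\le1$. Moreover,

$$
\mathbb E_\star D_k(\theta,x)=\frac1{2\pi}\int_0^{2\pi}Q_k(\cos y)\big(1+\delta^3\cos(y+h)\big)\,dy .
$$

On expanding $\cos(y+h)$, the term containing $\sin y$ integrates to zero. Therefore

$$
L_k(\theta^\star)-L_k(\theta)=L(\theta^\star)-L(\theta)+(1-\cos h)\big(\tfrac12\kappa\delta^5F(k)+O(\delta^7)\big),
$$

uniformly in $k$. Compare this with (11) for $h\ne0$. When $\delta$ is small enough, the difference is positive for all $k\in K$ and negative for each of the finitely many $k\notin K$. By (2), $\mathcal K=K$. ∎

## Appendix C. Proof of Theorem 3

We arrange that the optimal variational parameter takes a different value for each $k$. We then remove the bias at the values that correspond to $K$.

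**Step 1: Gaussian gaps.** If the posterior and the importance distribution are Gaussian with unit variance and their means differ by $\sigma$, the gap is

$$
G_k(\sigma)=-\mathbb E[\log\bar r],\qquad r_\ell=e^{\sigma\epsilon_\ell-\sigma^2/2},\quad\epsilon_\ell\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$

Let $W_\ell=r_\ell/(k\bar r)$. Gaussian integration by parts gives

$$
G_k'(\sigma)=\sigma-\sigma\,\mathbb E\sum_\ell W_\ell(1-W_\ell)=\sigma\,\mathbb E\sum_\ell W_\ell^2 .
$$

The function $V(\sigma)=\log\sum_\ell e^{\sigma\epsilon_\ell}$ is convex, so $\sum_\ell W_\ell^2=e^{V(2\sigma)-2V(\sigma)}$ is nondecreasing on $[0,\infty)$. Hence $G_k$ is even and strictly convex.

Put $U_k=kG_k'$. Then $U_k(\sigma)/\sigma$ is the integral of a fixed bounded function against the $\mathcal N(0,\sigma^2I_k)$ density. It is therefore real-analytic on $(0,\infty)$. It tends to $1$ as $\sigma\to0$ and to $k$ as $\sigma\to\infty$. As $k\to\infty$,

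$$
U_k(\sigma)=\sigma\,\mathbb E[r_1^2/\bar r^2]\to U_\infty(\sigma):=\sigma e^{\sigma^2}.
$$

Here uniform integrability follows from $\mathbb E[\bar r^{-8}]\le\mathbb E[r_1^{-8}]$.

**Step 2: distinct minimizers.** Let $c>0$ and let $(\varpi_0,\varpi_1,\varpi_2)$ be a positive probability vector. For $k\in\mathbb N\cup\{\infty\}$, let $\phi_k\in(0,c)$ be the unique root of

$$
\varpi_0U_k(\phi)=\varpi_1U_k(c-\phi).
$$

For finite $k$, it is the unique minimizer of $C_k(\phi)=\varpi_0G_k(\phi)+\varpi_1G_k(c-\phi)$. Monotonicity of the $U_k$ and their pointwise convergence give $\phi_k\to\phi_\infty$.

We choose the constants so that the $\phi_k$, including $\phi_\infty$, are pairwise distinct. For $k\ne k'$, the ratio $\varrho=U_k/U_{k'}$ is analytic and nonconstant on $(0,\infty)$, with $\varrho(0+)=1$. By avoiding a countable set, choose $c$ such that $\varrho(c)\ne1$ for every pair.

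For each pair, the analytic function $\phi\mapsto\varrho(\phi)-\varrho(c-\phi)$ then has a nonzero limit at $0$. So it has at most countably many zeros in $(0,c)$. If $\phi_k=\phi_{k'}=\phi$, then $\phi$ is one of these zeros and $\varpi_1/\varpi_0=U_k(\phi)/U_k(c-\phi)$. It suffices to choose $\varpi_1/\varpi_0$ outside a countable set.

The set $\{\phi_k:k\in K\}\cup\{\phi_\infty\}$ is closed, so it is the zero set of a $C^\infty$ function $A:\mathbb R\to\mathbb R$. For $k\in\mathbb N$, we have $A(\phi_k)=0$ if and only if $k\in K$.

**Step 3: the model.** Observe $x=(j,y)$, where $j\in\{0,1,2\}$ has law $(\varpi_j)$ and $y\sim\mathcal N(\theta,1)$ is independent of $j$. For $\phi\in[0,c]$, the posterior and the importance distribution have unit variance and the following means.

| Label | Posterior mean | Mean of $q_\phi$ |
|---|---|---|
| $j=0$ | $0$ | $\phi$ |
| $j=1$ | $0$ | $c-\phi$ |
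| $j=2$ | $(y-\theta)/10$ | $A(\phi)$ |

The normalized objective converges almost surely, uniformly in $(\theta,\phi)$. With $h=\theta-\theta^\star$, its limit is a constant minus

$$
h^2/2+C_k(\phi)+\varpi_2R_k\big(A(\phi)+h/10\big), \tag{12}
$$

where $R_k(t)=\mathbb E[G_k(t-N/10)]$ and $N\sim\mathcal N(0,1)$. The function $R_k$ is differentiable, even and strictly convex.

If $k\in K$, the point $(h,\phi)=(0,\phi_k)$ minimizes all three terms. It is the unique minimizer of (12), so $k\in\mathcal K$.

Now let $k\notin K$, and suppose that some $(0,\phi)$ minimizes (12). Stationarity in $h$ gives $R_k'(A(\phi))=0$, so $A(\phi)=0$. The $\phi$-derivative of (12) at this point is then $C_k'(\phi)$. First-order optimality on $[0,c]$ and convexity of $C_k$ force $\phi=\phi_k$, which contradicts $A(\phi_k)\ne0$. The compact set of minimizers therefore avoids $\{h=0\}$, and $k\notin\mathcal K$. ∎

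## Appendix D. Proof of Theorem 4

Part (i) follows from Lemma 5.

For (ii), formula (4) gives, for $|\zeta|>1$,

$$
\int_0^1\frac{m(u)}{\zeta-u}\,du=\sum_{k\ge1}\frac{b_k}{k}\,\zeta^{-k}.
$$

Suppose that $|b_k|^{1/k}\to0$. The series is then holomorphic on $\mathbb C\setminus\{0\}$ and real on the positive axis. It agrees with the integral off $[0,1]$, so the Stieltjes inversion formula gives $m=0$ almost everywhere.

A model that is not balanced therefore has a constant $C>0$ such that $|b_k|\ge e^{-Ck}$ for infinitely many $k$. Take $c=1/(4C)$. A sequence as in (ii) takes every large integer value. Along a subsequence we thus have $\sqrt n\,|b_{k_n}|\ge n^{1/4}$, and Lemma 5 gives the conclusion.

For (iii), apply Lemma 3 to the admissible function $F(\zeta)=e^{-\zeta/(2c)}F_0(\zeta)$. It has no zeros, so $\mathcal K=\emptyset$. If $k_n\ge c\log n$, then $0<\sqrt n\,b_{k_n}\le\kappa F_0(k_n)\to0$. Lemma 5 gives efficiency. ∎

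## Appendix E. Proof of Theorem 5

**Step 1: $m$ is analytic on $(0,1]$.** Fix $u_0\in(0,1]$, and put $t_x=\psi_x^{-1}(u_0)$. The constants in this step may depend on $u_0$ and $B$, but not on $x$.

By (H3) and Markov's inequality, $\psi_x(t)\le B/y+\exp(-te^{-y})$ for all $y>0$ and $t\ge0$. Taking $y=2B/u_0$ gives $t_x\le C$. Jensen's inequality under the probability measure $r\,d\nu$ then gives

$$
|\psi_x'(t_x)|=\mathbb E_\nu[re^{-t_xr}]\ge\exp(-t_x\mathbb E_\nu[r^2])\ge c>0.
$$

On the complex disc $|t-t_x|\le1/(4B)$, we have $|e^{-tr}|\le e^{r/(4B)}$. By (H3) and the Cauchy–Schwarz inequality, $\psi_x$ and $N_x(t)=\mathbb E_\nu[rse^{-tr}]$ are holomorphic there, with

$$
|\psi_x''(t)|\le C,\qquad |N_x(t)|\le C(\mathbb E_\nu|s|^2)^{1/2}.
$$

Hence $|\psi_x'(t)-\psi_x'(t_x)|\le\frac12|\psi_x'(t_x)|$ on a smaller closed disc, whose radius $\varrho$ is independent of $x$.

For $|u-u_0|<c\varrho/2$, the map $t\mapsto t-(\psi_x(t)-u)/\psi_x'(t_x)$ is a contraction of this disc into itself. Its fixed point is a holomorphic function of $u$ that extends $\psi_x^{-1}$. The integrand $-N_x/\psi_x'$ in (3) therefore extends holomorphically to a disc around $u_0$ that does not depend on $x$. There it is bounded by $C(\mathbb E_\nu|s|^2)^{1/2}$, which is $\mathbb P_\star$-integrable by (H2). By the theorems of Fubini and Morera, $m$ extends holomorphically to the same disc.

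**Step 2: the order of the bias.** We have $m(1)=\mathbb E[rs]=\nabla L(\theta^\star)=0$. Since $m$ is analytic on $(0,1]$ and not identically zero, it vanishes at $1$ to a finite order $j\ge1$. Thus, for some $v\ne0$,

$$
m(u)=v\,(1-u)^j/j!+O\big((1-u)^{j+1}\big)\qquad\text{on }[\tfrac12,1].
$$

The part of (4) over $(0,\frac12)$ is $O(k2^{-k})$, and

$$
k\int_0^1u^{k-1}(1-u)^j\,du=\frac{j!\,k!}{(k+j)!}.
$$

Hence $k^jb_k\to v$. Statement (i) follows from (2), and statements (ii) and (iii) follow from Lemma 5.

**Step 3: every order occurs.** Fix $j\ge1$. The odd functions $\tanh\tau\,\cosh^{-2l}\tau$, $1\le l\le j$, are linearly independent. So there is a smooth, odd, compactly supported $\lambda$ with

$$
\int\lambda(\tau)\tanh\tau\,\cosh^{-2l}\tau\,d\tau=\mathbf 1\{l=j\},\qquad1\le l\le j.
$$

Use the model of Lemma 3 without the label $J$, with shape $a=1$ and with $T$ of density $1/(\pi\cosh\tau)+\kappa\lambda(\tau)$ for a small $\kappa>0$. It is regular by the same argument. It satisfies (H3) because its ratio lies between two standard exponential variables. By (5),

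$$
b_k=\kappa\int_0^\infty ke^{-ky}\int\lambda(\tau)\tanh\tau\,\Big[1-\Big(1+\frac{e^y-1}{\cosh^2\tau}\Big)^{-1/2}\Big]d\tau\,dy.
$$

The inner integral is bounded in $y$. By the binomial series, it equals $-\binom{-1/2}{j}y^j+O(y^{j+1})$ as $y\to0$. Hence $k^jb_k\to-\kappa\,j!\binom{-1/2}{j}\ne0$. ∎

## Appendix F. Proof of Theorem 6

Let $f$ be the standard Gaussian density. The weight is $f(x-\theta-z)$, so finite variance implies (H1). Up to a constant, $L_1(\theta)=-(\theta-\theta^\star)^2/2$, so $1\in\mathcal K$.

**Step 1: a formula for $b_2$.** Write $x=\theta^\star+z_0+\varepsilon$, and write the two draws $z_1,z_2$ as $\mu\pm\delta$ with $\delta\geq 0$. Their self-normalized mean is $\mu+\delta\tanh(\delta(z_0+\varepsilon-\mu))$. Since $\mathbb E[z_0+\varepsilon-\mu]=0$,

$$
b_2=-\mathbb E\big[\delta\tanh\big(\delta(z_0-\mu+\varepsilon)\big)\big].
$$

Let $2\alpha$ and $2\beta$ be the left and right spacings of the ordered triple $(z_0,z_1,z_2)$. Given the ordered triple, $z_0$ is equally likely to be each of its points. Summing the three cases gives $b_2=\frac13\mathbb E[S(\alpha,\beta)]$, where

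$$
S(\alpha,\beta)=\beta\,\Omega(\beta)-\alpha\,\Omega(\alpha)+(\alpha+\beta)\,\mathbb E_\varepsilon\tanh\big((\alpha+\beta)(\beta-\alpha+\varepsilon)\big)
$$

and $\Omega(t)=\mathbb E_\varepsilon\tanh(2\alpha\beta+t^2+t\varepsilon)$. The function $S$ is antisymmetric.

Fix $\beta>\alpha>0$. Gaussian integration by parts gives

$$
\Omega'(t)=2t\,\mathbb E_\varepsilon\big[(\tanh'+\tfrac12\tanh'')(2\alpha\beta+t^2+t\varepsilon)\big].
$$

Since $\tanh'+\frac12\tanh''=(1-\tanh)\tanh'>0$, the function $\Omega$ is positive and increasing on $[0,\infty)$. The last term of $S$ is also positive, so $S(\alpha,\beta)>0$.

**Step 2: the effect of skewness.** The density of $(\alpha,\beta)$ is proportional to $\int\prod_{i=1}^3q(t+y_i)\,dt$, where $y_1<y_2<y_3$ have these spacings and sum to zero. Exchanging $\alpha$ and $\beta$ replaces the triple by its negative. If $\beta>\alpha$, then $y_2<0$, so $e_3:=y_1y_2y_3>0$.

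Write $\prod_i(X-y_i)=X^3+e_2X-e_3$. For $e\in[-e_3,e_3]$, the polynomial $X^3+e_2X-e$ has positive discriminant, and hence three distinct real roots $y_i(e)$. They move from the negated triple to the original one, with $y_i'(e)=1/\prod_{l\ne i}(y_i(e)-y_l(e))$. Therefore

$$
\frac d{de}\sum_i\log q(t+y_i(e))=\sum_i\frac{(\log q)'(t+y_i(e))}{\prod_{l\ne i}(y_i(e)-y_l(e))}.
$$

This is a second divided difference of the strictly convex function $(\log q)'$, so it is positive. For almost every pair with $\beta>\alpha$, the density at $(\alpha,\beta)$ thus exceeds the density at $(\beta,\alpha)$. With Step 1, this gives $b_2>0$. Then $2\notin\mathcal K$ by (2), and $\mathcal K$ is thin by Theorem 1.

**Step 3: the Gumbel case.** Let $p=f*q$. Write $D_k(y)$ for the gap and $V(y)$ for the variance of the ratio when $x-\theta=y$. We have $|\log p(y)|+D_k(y)\le C(1+y^2)$. Differentiating

$$
L_k(\theta)=\int p(y+\theta-\theta^\star)\big(\log p(y)-D_k(y)\big)\,dy
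$$

and using $\int p'\log p=0$ gives $b_k=-\int p'D_k$.

Since $e^zq(z)\le1$ and $e^zq(z)\to1$ as $z\to\infty$, dominated convergence shows that $e^yp(y)$, $-e^yp'(y)$ and $e^y(f^2*q)(y)$ have positive finite limits as $y\to\infty$. As $V+1=(f^2*q)/p^2$, there is $y_0$ with $p'<0$ on $[y_0,\infty)$ and $\int_{y_0}^\infty|p'|V=\infty$.

Now $D_k=\mathbb E_\nu[\bar r-1-\log\bar r]$ has a nonnegative integrand. The central limit theorem and Fatou's lemma give $\liminf_k kD_k(y)\ge V(y)/2$. A second use of Fatou's lemma gives

$$
-k\int_{y_0}^\infty p'D_k\to\infty .
$$

It remains to bound the integral over $(-\infty,y_0]$. We have $u-1-\log u\le C(u-1)^2(1+\log^-u)$, and Jensen's inequality bounds $\log^-\bar r$ by the average of the $|\log r_\ell|$. With norms taken under $\nu$, the Cauchy–Schwarz inequality gives

$$
kD_k(y)\le Ck\|\bar r-1\|_4^2\,(1+\|\log r\|_2)\le C\|r\|_4^2\,(1+\|\log r\|_2).
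$$

The last expression is locally bounded in $y$. For $y\le0$, we have $f(y-z)\le f(y)e^{yz}$ and $\mathbb E[e^{yz}]=\Gamma(1-y)$, while Jensen's inequality gives $p(y)\ge f(y)e^{-C(1+|y|)}$. As $y\to-\infty$, it follows that

$$
\|r\|_4\le e^{o(y^2)},\qquad\|\log r\|_2=O(y^2),\qquad|p'(y)|\le f(y)e^{o(y^2)}.
$$

So $k\int_{-\infty}^{y_0}|p'|D_k$ is bounded, and $kb_k\to\infty$. ∎

## Appendix G. Technical results

**Lemma 4.** *Assume (H1)–(H2), and let $M(x)=\mathbb E_\nu[\Lambda^4]$. For almost every $x$ and every $k$,*

$$
\sup_\theta\big(|\nabla D_k(\theta,x)|^2+\|\nabla^2D_k(\theta,x)\|\big)\le Ck^{-1/4}M(x).
$$

*Proof.* Fix $\theta$ and omit it from the notation. We have $|\nabla r|\le r\Lambda\le\Lambda^2$ and $\|\nabla^2r\|\le r\Lambda^2\le\Lambda^3$. Differentiating $\mathbb E_\nu[r]=1$ shows that $\nabla r$ and $\nabla^2r$ are centered. The quantity to be bounded is at most $\mathbb E_\nu[U]$, where

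$$
U=\frac{\|\nabla^2\bar r\|}{\bar r}+2\,\frac{|\nabla\bar r|^2}{\bar r^2}\le3\max_{\ell\le k}\Lambda_\ell^2 .
$$

On $\{\bar r\ge\frac12\}$, we have $U\le2\|\nabla^2\bar r\|+8|\nabla\bar r|^2$, and $\mathbb E_\nu|\nabla\bar r|^2\le M/k$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_\ell|^p\le2\sum\mathbb E|X_\ell|^p$ for independent centered variables and $1\le p\le2$. Applied entrywise with $p=4/3$, it gives $\mathbb E_\nu\|\nabla^2\bar r\|\le Ck^{-1/4}M^{3/4}$.

The event $\{\bar r<\frac12\}$ has probability at most $16\,\mathbb E_\nu(\bar r-1)^4\le CM/k^2$. By the Cauchy–Schwarz inequality, it contributes at most $C(kM)^{1/2}(M/k^2)^{1/2}=CMk^{-1/2}$. Since $M\ge1$, the claim follows. ∎

The last lemma is the usual Taylor argument, as in Chérief-Abdellatif et al. (2025, Appendix C), with the bias term retained.

**Lemma 5.** *Assume (H1)–(H2), let $k_n\to\infty$, and put $Z_n=n^{-1/2}\sum_i\nabla\log p_{\theta^\star}(x_i)$. Then*

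$$
\sqrt n(\tilde\theta_n^{k_n}-\theta^\star)=-\big(H^{-1}+o_P(1)\big)\big(Z_n+\sqrt n\,b_{k_n}+o_P(1)\big).
$$

*In particular, $(k_n)$ is efficient if and only if $\sqrt n\,b_{k_n}\to0$. The left side is bounded in probability if and only if $\sqrt n\,b_{k_n}$ is bounded.*

*Proof.* By Lemma 4,

$$
\frac1n\sum_i\sup_\theta\big(|\nabla D_{k_n}(\theta,x_i)|+\|\nabla^2D_{k_n}(\theta,x_i)\|\big)\to0
$$

in mean. Combine this with the uniform law of large numbers for $\log p_\theta$ and its Hessian. Uniformly in $\theta$ and in probability, we obtain

$$
n^{-1}\big(\tilde{\mathcal L}_n^{k_n}(\theta)-\tilde{\mathcal L}_n^{k_n}(\theta^\star)\big)\to L(\theta)-L(\theta^\star),\qquad n^{-1}\nabla^2\tilde{\mathcal L}_n^{k_n}(\theta)\to\nabla^2L(\theta).
$$

So $\tilde\theta_n^{k_n}$ is consistent, and it is a stationary point with probability tending to one. Next,

$$
n^{-1/2}\nabla\tilde{\mathcal L}_n^{k_n}(\theta^\star)-Z_n=-n^{-1/2}\sum_i\nabla D_{k_n}(\theta^\star,x_i).
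$$

The right side has mean $\sqrt n\,b_{k_n}$, and its variance tends to zero by Lemma 4. Taylor's formula with integral remainder gives the expansion. The same argument gives $\sqrt n(\hat\theta_n-\theta^\star)=-H^{-1}Z_n+o_P(1)$. The last two statements follow because $Z_n$ is bounded in probability. ∎
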